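# The Domino Effect and Cauchy Gradients in Spike Train Coding by a Tonically Firing Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

When a convolve-then-threshold neuron is trained by gradient descent, a change in one spike time is passed on to later spikes through the threshold. The size of this domino effect on long signals is determined here for a single neuron that fires without pause and never grazes its threshold. The input consists of independent bursts with light-tailed durations, separated by exponential idle periods. Under explicit nondegeneracy conditions, a perturbation dies out exponentially almost surely, yet its mean does not decay. This forces the spike time derivatives to have tail index exactly one, whatever the kernel and the burst shapes. If the decoder is also uniformly well conditioned, the reconstruction error per unit time converges to a constant, while its exact gradient per unit time converges in distribution to a Cauchy law. Longer training signals therefore do not average out the gradient noise. Two families of examples are presented in which the conditions can be verified.

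## 1 Introduction

Neurons can respond to a repeated fluctuating stimulus with highly reproducible spike times [1]. This makes it attractive to treat spike times as a code and to improve the code by differentiating them. Chattopadhyay and Banerjee [2] encode a signal by convolution and thresholding, decode it by energy minimization, and adapt the kernels by stochastic gradient descent. They observe that the derivative of each spike time contains that of the preceding one, and call this the "domino effect". Neither that work nor its sequel on windowed decoding [3] examines how large the effect becomes. We ask whether the gradient computed from a long signal settles down, as the error itself does.

Exact spike time gradients are widely used [4, 5]. Their blow-up is usually traced to grazing threshold crossings or to chaos, and recent work removes the former by using neurons whose spikes cannot appear or vanish in mid-trial [6, 7]. A single randomly driven oscillator is not chaotic, since it synchronizes to its input [8, 9].

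Synchronization does, however, allow power laws in the separation of trajectories [10]. The closest antecedent of our first theorem is due to Goldobin and Pikovsky [11]; see also [12]. In a weak white noise approximation, they found an inverse square density for the phase difference of two slightly mismatched oscillators. For the chaotic Lorenz system, Eyink, Haine and Lea [13] argued that sensitivities have power tails and Lévy stable averages. On the rigorous side, random affine recursions have power tails [14, 15], and their partial sums have stable limits [16, 17]. The index there depends on the coefficients, as it does in applications to the iterates of gradient descent [18].

Here we show that for a tonically firing neuron driven by independent bursts, a conservation law fixes the index at one. No weak noise approximation is made. The same law cancels the logarithmic drift that usually accompanies index one, so the gradient of the full reconstruction error has a Cauchy limit. We know of no earlier limit theorem of this kind for a spiking neuron. It does not follow directly from [16, 17], because the decoder couples every spike to the entire past and future.

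Sections 2 and 3 describe coding and decoding. Section 4 introduces the signal class and determines the tails of the spike time derivatives. Section 5 proves the Cauchy law, Section 6 gives examples, and Section 7 concludes.

## 2 Coding

We use the model of [2] with one neuron. Its kernel $K_\theta(t)$ is continuously differentiable in $(\theta,t)$, is nonzero, and vanishes for $t\notin[0,T]$. The real parameter $\theta$ may be, for example, a B-spline coefficient. Quantities are evaluated at a fixed $\theta_0$ unless stated otherwise.

A bounded continuous signal $X$ produces the potential $y=K_\theta*X$. After a spike, the threshold jumps to $M$ and falls linearly to its baseline $C$ in time $\delta$. The next spike occurs when $y$ meets the threshold. Put $a=(M-C)/\delta$. We assume tonic firing without grazing:

**(A1)** There are constants $h>0$ and $\Lambda>1$ such that, for all inputs considered, all $t$, and all $\theta$ near $\theta_0$,
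$$C<y(t)\le M-ah,\qquad 1+y'(t)/a\ge 1/\Lambda .$$

For uniformly bounded inputs, (A1) holds when $C$ is low enough and $M$ is high enough. As $M\to\infty$, one may take $h\to\delta$ and $\Lambda\to1$.

The function $\psi(s)=s-(M-y(s))/a$ is then an increasing diffeomorphism of $\mathbb R$. The spike following a spike at $t$ occurs at $\varphi(t)$, where $\varphi=\psi^{-1}$. We have $h\le\varphi(t)-t<\delta$ and $\varphi'\le\Lambda$, and $\log\varphi'$ is bounded.

Start with a spike at $t_0=0$ and let $t_i=\varphi^i(0)$. Differentiating $\psi(t_i)=t_{i-1}$ gives the domino recursion of [2] for $D_i=\partial t_i/\partial\theta$:
$$D_0=0,\qquad D_i=\frac{aD_{i-1}-\partial_\theta y(t_i)}{a+y'(t_i)} .\tag{1}$$
A displacement of the initial spike reaches spike $n$ multiplied by
$$\Pi_n=(\varphi^n)'(0)=\prod_{i=1}^n\frac{a}{a+y'(t_i)} .$$

## 3 Decoding

Let $t_0,\dots,t_n$ be the spikes in $[0,L]$. The minimum energy reconstruction is $X^*=\sum_i\alpha_iK(t_i-\cdot)$, where
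$$\alpha=P^{-1}\mathbf y,\qquad \mathbf y_i=y(t_i),\qquad P_{ik}=R(t_i-t_k),$$
and $R$ is the autocorrelation of $K$ [2]. We assume a uniform form of linear independence:

**(A2)** The eigenvalues of $P$ have a positive lower bound over all finite trains with gaps in $[h,\delta]$.

This holds if $T\le h$. By Ingham's inequality [19], it also holds if $\widehat K$ has no zero on some closed interval of length greater than $2\pi/h$.

The reconstruction error is
$$\mathcal E_L=\int_{-T}^L(X-X^*)^2=\int_{-T}^LX^2-\mathbf y^\top P^{-1}\mathbf y .$$
The learning rule of [2] uses its derivative with the number of spikes held fixed:
$$G_L=\sum_{i=0}^n(g_iD_i+v_i),\tag{2}$$
where
$$g_i=-2\alpha_i\Big[y'(t_i)-\sum_k\alpha_kR'(t_i-t_k)\Big],\qquad v_i=-\alpha_i\Big[2\partial_\theta y(t_i)-\sum_k\alpha_k\partial_\theta R(t_i-t_k)\Big].$$
We call $g_i=\partial\mathcal E_L/\partial t_i$ the *sensitivity* of spike $i$. Lemma 3 shows that these formulas also make sense for infinite trains.

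## 4 Signal Class and the Domino Effect

A *burst* consists of a length $\ell\ge T$ and a continuous waveform $w$ vanishing outside $[0,\ell-T]$. The input is
$$X(t)=x_0+\sum_kw_k(t-s_k),$$
where $x_0$ is a constant background and the bursts are i.i.d. with uniformly bounded waveforms. Burst $k$ occupies $[s_k,s_k+\ell_k)$. Consecutive bursts are separated by independent exponential *idle periods* of rate $r$. We assume:

**(A3)** $\mathbb E\Lambda^{2\ell/h}<\infty$.

Bounded lengths always qualify. So does saturated Poisson shot noise with pulses of bounded duration, once $M$ is large.

Let $I$ be the set of idle times. On $I$ we have $y=x_0\int K$, and the neuron fires with period $\tau=(M-x_0\int K)/a$. Write $\bar{\mathbb P},\bar{\mathbb E}$ for the stationary law of the input, and put $\pi_I=\bar{\mathbb P}(0\in I)$. The neuron is started at an idle time, so we work under $\mathbb P=\bar{\mathbb P}(\cdot\mid0\in I)$.

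Let $0=\sigma_0<\sigma_1<\cdots$ be the indices of the spikes in $I$. *Block* $\xi_k$ records the bursts between spikes $\sigma_{k-1}$ and $\sigma_k$, with onsets measured from the former spike. Spike times are stopping times and idle periods are memoryless, so the blocks are i.i.d. With probability $e^{-r\tau}$ a block is *empty*, meaning that it is a single interval of length $\tau$ with no burst. When convenient, we extend $(\xi_k)$ to an i.i.d. sequence indexed by $\mathbb Z$.

For the first block put
$$\sigma=\sigma_1,\qquad A=\Pi_\sigma,\qquad B=D_\sigma,\qquad \Theta=\sigma^2\max_{0\le i\le j\le\sigma}\Pi_j/\Pi_i .$$
Let $A_k,B_k,\Theta_k$ be the same functions of $\xi_k$. We write $\lesssim$ for an inequality up to a constant. By (1), $\sum_{j\le\sigma}(\Pi_j+|D_j|)\lesssim\Theta$, and $d_k=D_{\sigma_k}$ satisfies
$$d_k=A_kd_{k-1}+B_k,\qquad d_0=0.\tag{3}$$

For the isolated burst $x_0+w$ and a *phase* $u\in[-\tau,0)$, let $t_i(u)=\varphi^i(u)$ for $i\in\mathbb Z$. The derivative $t_i'(u)$ has the same value $A_w(u)$ for all large $i$. We use two nondegeneracy conditions:

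- **(N1)** With positive probability, $A_w\not\equiv1$. That is, the bursts do not shift all phases equally.
- **(N2)** There is no constant $c$ with $B=c(1-A)$ almost surely. This excludes parameters that merely translate the kernel in time.

**Domino Theorem:** *Assume (A1), (A3) and (N1).*

1. *$\Pi_n\to0$ exponentially fast almost surely, whereas $\mathbb E\Pi_n$ tends to a positive limit.*
2. *Almost surely, the empirical distribution of $D_0,\dots,D_n$ converges weakly to the law of a random variable $D_\infty$. The limits*
$$c_\pm=\lim_{x\to\infty}x\,\mathbb P(\pm D_\infty>x)$$
*exist and are finite. Moreover, $c_++c_->0$ if and only if (N2) holds, and (N2) holds whenever $x_0\int\partial_\theta K\neq0$.*
3. *The mean interspike interval $\bar\tau(\theta)=\lim t_n/n$ is continuously differentiable near $\theta_0$, and*
$$c_+-c_-=\frac{\bar\tau'(\theta_0)}{\lambda},\qquad \lambda=\frac{\mathbb E[A\log A]}{\mathbb E[A\sigma]}>0 .$$

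Two lemmas prepare the proof.

**Lemma 1:** *Let $f(t)$ be a time invariant functional of the input, with $f(0)$ nonnegative or $\bar{\mathbb P}$-integrable. Then*
$$\bar{\mathbb E}[f(t_n)\Pi_n]=\bar{\mathbb E}f(0),\qquad \mathbb E\sum_{0\le j<\sigma}f(t_j)\Pi_j=\frac{\bar{\mathbb E}f(0)}{\pi_I}.\tag{4}$$
*In particular, $\bar{\mathbb E}\Pi_n=1$, $\mathbb E\Pi_n\le1/\pi_I$, and $\mathbb EA=1$.*

**Proof:** For bounded $f$, a change of variables gives
$$\int_0^Lf(\varphi^n(t))(\varphi^n)'(t)\,dt=\int_{\varphi^n(0)}^{\varphi^n(L)}f=\int_0^Lf+O(1).$$
Take expectations, divide by $L$, and let $L\to\infty$. This proves the first identity, and monotone convergence removes the boundedness assumption.

Now apply that identity to $f(t)$ times the indicator that $n$ is the least $j\ge0$ with $\varphi^{-j}(t)\in I$. Such a $j$ exists almost surely, because an orbit cannot skip an idle period longer than $\delta$. Summing over $n$ gives the second identity.

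Finally, take $f(t)=1_I(\varphi(t))\varphi'(t)$. The first identity gives $\bar{\mathbb E}f(0)=\pi_I$, and the second then gives $\mathbb EA=1$. $\square$

**Import:** The firing map sends the time axis onto itself. Whatever it compresses in one place, it must stretch in another.

**Lemma 2:** *Uniformly for $\theta$ near $\theta_0$, all moments of $\sigma$ are finite and $\mathbb E\Theta^p<\infty$ for some $p\in(1,2)$. Under (N1), $\log A$ is nonarithmetic, that is, not concentrated on a lattice.*

**Proof:** Let $\nu$ be the number of bursts in the first block, and put $b=1-e^{-r\delta}$. The event $\nu\ge k$ forces the $k-1$ idle periods between the first $k$ bursts to have length at most $\delta$. This has probability $b^{k-1}$. Since $h\sigma\le\delta+\sum_{j\le\nu}(\ell_j+\delta)$, all moments of $\sigma$ are finite.

Let $A_{j,k}$ be the product of the factors $a/(a+y'(t_i))$ over the spikes in bursts $j,\dots,k$. Condition on everything except the idle length preceding burst $j$. Then $A_{j,k}$ is a function of the phase $u\in[-\tau,0)$ of the last spike before that burst. This phase is a constant minus an exponential variable, modulo $\tau$, so it has a bounded density.

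To compute the function, delete all other bursts and put the onset of burst $j$ at $0$. For this signal and large $n$, we have $A_{j,k}=(\varphi^n)'(u)$, and
$$\int_{-\tau}^0(\varphi^n)'(u)\,du=\varphi^n(0)-\varphi^{n-1}(0)=\tau.\tag{5}$$
The conditional mean of $A_{j,k}$ is therefore bounded by a constant.

Any product of factors within burst $j$ is at most $\Xi_j=\Lambda^{1+\ell_j/h}$. Put $\Xi_{j,j}=\Xi_j$ and $\Xi_{j,k}=\Xi_jA_{j+1,k-1}\Xi_k$ for $j<k$, with empty products equal to one. Then
$$\Theta/\sigma^2\le1+\sum_{1\le j\le k\le\nu}\Xi_{j,k},\qquad \mathbb E[\Xi_{j,k};\nu\ge k]\lesssim b^k,\qquad \mathbb E\,\Xi_{j,k}^2\le(\mathbb E\,\Xi_1^2)^k .$$
For the middle bound, drop the restriction on the one idle length that is integrated out. By Hölder's inequality and (A3),
$$\mathbb E[\Xi_{j,k}^p;\nu\ge k]\lesssim b^{k(2-p)}(\mathbb E\,\Xi_1^2)^{k(p-1)} .$$
This decays geometrically if $p$ is close to $1$. Hence $\Theta/\sigma^2\in L^p$, and decreasing $p$ gives $\Theta\in L^p$.

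On blocks with exactly one burst, $A=A_w(u)$, and the law of $(w,u)$ is equivalent to the burst law times Lebesgue measure. The function $A_w$ is continuous and has mean one by (5). Under (N1) it is thus nonconstant with positive probability, so $\log A$ is nonarithmetic. $\square$

By Jensen's inequality, $\mathbb E\log A<0$, $m:=\mathbb E[A\log A]\in(0,\infty)$, and $\mathbb EA^q<1$ for $0<q<1$. Subadditivity of $x\mapsto x^q$ then gives
$$\sup_k\mathbb E|d_k|^q<\infty,\qquad \mathbb E\Big(\sum_i\Pi_i\Big)^q<\infty\qquad(0<q<1).\tag{6}$$

We use the Kesten–Goldie theorem [15, Theorem 4.1] in the following form. Suppose that $A>0$, $\mathbb EA=1$, $m=\mathbb E[A\log A]<\infty$, $\log A$ is nonarithmetic, and $\mathbb E|B|<\infty$. Then there is a unique law for $d$, independent of $(A,B)$, such that $Ad+B$ has the law of $d$. It satisfies
$$x\,\mathbb P(\pm d>x)\to\kappa_\pm=\frac{\mathbb E[(Ad+B)^\pm-(Ad)^\pm]}{m}.\tag{7}$$
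Moreover, $\kappa_++\kappa_->0$ if and only if $B$ is not almost surely a constant multiple of $1-A$.

**Proof of the Theorem:** (1) The strong law gives $n^{-1}\log\Pi_n\to\mathbb E\log A/\mathbb E\sigma<0$. Conditioning on the first block gives
$$\mathbb E\Pi_n=\mathbb E[\Pi_n;\sigma>n]+\sum_{j\le n}\mathbb E[A;\sigma=j]\,\mathbb E\Pi_{n-j}.$$
The weights $\mathbb E[A;\sigma=j]$ sum to one, and empty blocks make them aperiodic. The discrete renewal theorem and (4) yield
$$\mathbb E\Pi_n\to\frac1{\pi_I\,\mathbb E[A\sigma]}.\tag{8}$$

(2) Realize $d$ as $B_0+A_0B_{-1}+A_0A_{-1}B_{-2}+\cdots$. Starting (1) from $d$ makes (3) stationary and ergodic. It changes $D_i$ by $\Pi_id$, which tends to zero. By the ergodic theorem, the empirical distributions converge to the law given by
$$\mathbb Ef(D_\infty)=\frac1{\mathbb E\sigma}\,\mathbb E\sum_{j<\sigma}f(\Pi_jd+D_j).$$
By (7), $x\,\mathbb P(\pm(\Pi_jd+D_j)>x\mid\xi_1)\to\kappa_\pm\Pi_j$. Considering separately whether $|D_j|>x/2$ shows that this expression is $\lesssim\Pi_j+|D_j|$. Dominated convergence and (4) give
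$$c_\pm=\frac{\kappa_\pm}{\pi_I\,\mathbb E\sigma}.\tag{9}$$
The positivity criterion follows. An empty block has $A=1$ and $B=-x_0\int\partial_\theta K/a$, which gives the sufficient condition for (N2).

(3) Conditioning on the first block gives $\mathbb ED_n=z_n+\sum_{j\le n}\mathbb P(\sigma=j)\,\mathbb ED_{n-j}$, where
$$z_n=\mathbb E[D_n;\sigma>n]+\sum_{j\le n}\mathbb E[B;\sigma=j]\,\mathbb E\Pi_{n-j}.$$
The $z_n$ are bounded uniformly in $\theta$. They converge by (8), whose proof did not use (N1). Now $\mathbb ED_n$ is the convolution of $(z_n)$ with the renewal sequence of $\sigma$, which tends to $1/\mathbb E\sigma$. Hence, boundedly in $\theta$,
$$\frac{\mathbb ED_n}{n}\to\frac{\mathbb EB}{\pi_I\,\mathbb E\sigma\,\mathbb E[A\sigma]}.\tag{10}$$

The right side is continuous in $\theta$. Indeed, (4) shows that for each $\theta$ almost surely no spike lies on the boundary of $I$. So $(\sigma,A,B)$ is almost surely continuous at that $\theta$, and Lemma 2 supplies uniform integrability.

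Since $\mathbb ED_n=\partial_\theta\mathbb Et_n$ and $\mathbb Et_n/n\to\bar\tau$, integrating (10) in $\theta$ identifies its right side as $\bar\tau'$. Combine this with (9) and $\kappa_+-\kappa_-=\mathbb EB/m$. $\square$

**Import:** Every coefficient in (1) is bounded and the neuron is stable. Nevertheless, any parameter that changes the firing rate to first order gives $\mathbb E|D_\infty|=\infty$.

## 5 Kernel Adaptation

The decoder could conceivably cancel these large derivatives. The derivative of the error of an isolated burst with respect to its phase is
$$J_w(u)=\sum_{i\in\mathbb Z}g_i\,t_i'(u),$$
which converges by Lemma 3. The following condition rules out cancellation:

- **(N3)** There is no constant $c$ with $J_w(u)=c(1-A_w(u))$ for almost every $(w,u)$.

**Cauchy Gradient Theorem:** *Assume (A1)–(A3) and (N1). Then $\mathcal E_L/L$ converges almost surely to a constant. There are $\mu\in\mathbb R$ and $\gamma\ge0$ such that*
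$$\lim_{L\to\infty}\mathbb E\,e^{\mathrm isG_L/L}=e^{\mathrm i\mu s-\gamma|s|}\qquad(s\in\mathbb R).$$
*If (N2) and (N3) also hold, then $\gamma>0$, so $G_L/L$ converges in distribution to a nondegenerate Cauchy law.*

The proof rests on five lemmas, all under (A1)–(A3) and (N1). A *configuration* is a signal obeying our uniform bound, together with a train whose gaps lie in $[h,\delta]$. Two configurations *agree to depth $j$ at spike $i$* if, after a time shift, they have the same spikes among those numbered $i-j,\dots,i+j$ and the same signal under those kernels.

**Lemma 3:** *For finite and infinite configurations, $\alpha_i,g_i,v_i$ are well defined and uniformly bounded. There is $\rho\in(0,1)$ such that they differ by $O(\rho^j)$ between configurations that agree to depth $j$ at spike $i$. For a constant signal and an equally spaced bi-infinite train, $g_i=0$.*

**Proof:** By (A2), $P$ is symmetric with bandwidth at most $T/h$ and spectrum in a fixed compact subset of $(0,\infty)$. For such matrices, finite or infinite, $|(P^{-1})_{ik}|\lesssim\rho^{|i-k|}$ with uniform constants [20]. This proves boundedness.

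Restrict $P\alpha=\mathbf y$ to the common window. The omitted columns contribute a bounded vector supported within $T/h$ indices of $i\pm j$. Inverting the restricted matrix shows that the coefficients within $T/h$ indices of $i$ are determined by the window up to $O(\rho^j)$. The claims for $g_i$ and $v_i$ follow.

In the last case $y'=0$, $\alpha$ is constant, and $R'$ is odd. $\square$

Let $g_i^{(j)}$ be the sensitivity of spike $i$ in the train $t_j,t_{j+1},\dots$, and set it to zero for $i<j$. Define
$$Z_k=\sum_{i\ge\sigma_k}g_i^{(\sigma_k)}\frac{\Pi_i}{\Pi_{\sigma_k}},\qquad U_k=Z_{k-1}-A_kZ_k .$$
Thus $Z_k$ measures the effect on all future error of displacing spike $\sigma_k$. It is a fixed function $Z$ of $\xi_{k+1},\xi_{k+2},\dots$. By (6), it has all moments of order below one. Let $\mathcal F_n$ be generated by $\xi_1,\dots,\xi_n$.

**Lemma 4:** *For some $p\in(1,2)$ we have $U_1\in L^p$ and $\|U_1-\mathbb E[U_1\mid\mathcal F_n]\|_p\lesssim\rho^{n/4}$. Moreover, $\mathbb EU_1=0$.*

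**Proof:** We have $U_1=\sum_i(g_i^{(0)}-g_i^{(\sigma)})\Pi_i$. By Lemma 3, the coefficient of $\Pi_i$ is $O(\rho^{j})$, where $j=(i-\sigma)^+$. Hence
$$|U_1|\lesssim\sum_i\rho^{(i-\sigma)^+/2}\Pi_i\lesssim\sum_{k\ge1}\rho^{k/2}A_1\cdots A_{k-1}\Theta_k .\tag{11}$$
Since $\|A\|_p\to1$ as $p\downarrow1$, the right side lies in $L^p$ for $p$ close to $1$.

Ending both trains at spike $\sigma_n$ gives an $\mathcal F_n$-measurable approximation to $U_1$. It changes the coefficient of $\Pi_i$ by $O(\rho^{\max(j,j')})$, where $j'=(\sigma_n-i)^+$. As $j+j'\ge n-1$, we have $\max(j,j')\ge j/2+(n-1)/4$. The second claim now follows from (11).

For the last claim, let $Q_n(t)$ be the value of $\mathbf y^\top P^{-1}\mathbf y$ for the spikes $t,\varphi(t),\dots,\varphi^n(t)$. Under $\bar{\mathbb P}$, the process $Q_{n-1}(\varphi(t))-Q_n(t)$ is stationary and bounded, with a bounded derivative. That derivative therefore has mean zero. As $n\to\infty$, its value at $0$ tends to
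$$f(0)=\sum_i(g_i^{(0)}-g_i^{(1)})\Pi_i .$$
The convergence is dominated by a multiple of $\sum_i\rho^i\Pi_i$, which is integrable by Lemma 1. So $\bar{\mathbb E}f(0)=0$. Telescoping gives $U_1=\sum_{j<\sigma}f(t_j)\Pi_j$, and (4) gives $\mathbb EU_1=0$. $\square$

**Lemma 5:** *There are $\gamma_0\ge0$ and $\mu_0\in\mathbb R$ such that $\chi(s)=\mathbb Ee^{\mathrm isZ_0}$ satisfies*
$$\chi(s)=1+\zeta(s)+o(s)\quad(s\to0),\qquad \zeta(s)=\mathrm i\mu_0s-\gamma_0|s| .$$

**Proof:** We apply Goldie's implicit renewal method [15] to $\chi$. Since $A_1$ and $Z_1$ are independent and $\mathbb EU_1=0$,
$$\eta(s):=\chi(s)-\mathbb E\chi(As)=\mathbb E[e^{\mathrm isU_1}-1-\mathrm isU_1]+\mathbb E[(e^{\mathrm isU_1}-1)(e^{\mathrm isA_1Z_1}-1)].$$
The first term is $O(|s|^p)$. By Hölder's inequality and $\mathbb E|A_1Z_1|^{1/2}<\infty$, the second is $O(|s|^{1+(p-1)/(2p)})$. Also $|\eta|\le2$. Hence $z(x)=e^x\eta(e^{-x})$ is continuous and decays exponentially as $x\to\pm\infty$.

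Since $A_1\cdots A_k\to0$ almost surely, telescoping gives
$$e^x(\chi(e^{-x})-1)=\sum_{k\ge0}\mathbb E\big[A_1\cdots A_k\,z(x-\log(A_1\cdots A_k))\big].$$
Weighting each block by $A$ turns $\log(A_1\cdots A_k)$ into a nonarithmetic random walk with mean step $m$. For such a walk and such a $z$, the key renewal theorem on the line [21, XI.9] says that the sum tends to $m^{-1}\int z$ as $x\to\infty$. Call this limit $\mathrm i\mu_0-\gamma_0$. Then $|\chi|\le1$ gives $\gamma_0\ge0$, and conjugation handles $s<0$. $\square$

**Lemma 6:** *Under (N3), $\gamma_0>0$.*

**Proof:** Write $\varnothing$ for the empty block. Let $Z^\circ$ be the sum $\sum_{i\in\mathbb Z}g_i\Pi_i$ obtained after prepending infinitely many empty blocks, with $\Pi_i=1$ for $i\le0$.

For a finite string of blocks $\omega$, let $\Pi(\omega)$ be the final value of $\Pi_i$ and $\Pi^*(\omega)$ its largest value. For an infinite string $\omega'$, put $W(\omega')=\sum_{i\ge0}\rho^i\Pi_i(\omega')\ge1$. We claim that
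$$\big|Z(\omega\varnothing^{2n}\omega')-Z(\omega\varnothing^\infty)-\Pi(\omega)Z^\circ(\omega')\big|\lesssim\rho^n\,\Pi^*(\omega)W(\omega'),\tag{12}$$
and that the same holds with $Z^\circ$ in the first two terms.

Align the three sums, and let $j$ be the middle spike of the empty stretch. For $i\le j$, the first two sums have equal weights. By Lemma 3, their sensitivities differ by $O(\rho^{n+|i-j|})$, and the sensitivity in the third sum is itself that small. For $i>j$, the second and third sums exchange roles. Summing over $i$ proves (12).

Suppose that $Z^\circ=c$ almost surely. Take $\omega$ to be a block with one burst. The next $2n$ blocks are empty with positive probability, so (12) and $n\to\infty$ give $c=J_w(u)+A_w(u)c$ almost everywhere. This contradicts (N3). Hence $Z^\circ$ is nonconstant, and there is $\varepsilon>0$ with
$$\mathbb P(|Z^\circ-z|>2\varepsilon)\ge2\varepsilon\qquad\text{for all }z\in\mathbb R.\tag{13}$$

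We finish with a stopping argument like the one in [15]. Since $\mathbb EA=1$, $m<\infty$, and $\log A$ is nonarithmetic, Cramér's estimate [21, XII.5] gives $\mathbb P(\sup_kA_1\cdots A_k>x)\gtrsim1/x$ for $x\ge1$. Applying (7) with $\sum_{j<\sigma}\Pi_j$ in place of $B$ gives $\mathbb P(\sum_i\Pi_i>x)\lesssim1/x$.

Let $\omega$ be the string of blocks up to the first $k$ with $A_1\cdots A_k>x$. For a large constant $c_1$, the two estimates show that $\omega$ is finite and $\Pi^*(\omega)\le c_1x$ with probability $\gtrsim1/x$.

Given such an $\omega$, the next $2n$ blocks are empty with probability $e^{-2nr\tau}$, and the remaining string $\omega'$ is independent. Choose $n$, independently of $x$, so that the error in (12) is at most $\varepsilon x$ with conditional probability at least $1-\varepsilon$. By (13), $|Z_0|>\varepsilon x$ then holds with conditional probability at least $\varepsilon$. Thus $\mathbb P(|Z_0|>x)\gtrsim1/x$ for large $x$.

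On the other hand, $\mathbb P(|Z_0|>2/s)\le s^{-1}\int_{-s}^s(1-\chi)=\gamma_0s+o(s)$. Therefore $\gamma_0>0$. $\square$

**Lemma 7:** *Let $Y_n=\sum_{k=1}^nB_kZ_k$. For $t>0$,*
$$\mathbb Ee^{\mathrm itY_N/N}\to e^{t\beta},\qquad \beta=\mathrm i\mu_0\,\mathbb EB-\gamma_0m(\kappa_++\kappa_-).$$

**Proof:** The pairing of a recursion with its dual is familiar from [16, 17]. Here (3) gives $d_kZ_k-d_{k-1}Z_{k-1}=B_kZ_k-U_kd_{k-1}$. Put $\Delta_{k,n}=U_k-\mathbb E[U_k\mid\mathcal F_n]$. Then
$$Y_n=S_n+S_n'+d_nZ_n,\qquad S_n=\sum_{k\le n}\mathbb E[U_k\mid\mathcal F_n]\,d_{k-1},\qquad S_n'=\sum_{k\le n}\Delta_{k,n}d_{k-1}.$$
Also $Y_{n-1}=Y_n-B_nZ_n$, and $Z_n$ is independent of $\mathcal F_n$. So for $s>0$,
$$\mathbb Ee^{\mathrm isY_n}-\mathbb Ee^{\mathrm isY_{n-1}}=\mathbb E\Big[e^{\mathrm isS_n}\big(\chi(sd_n)-\chi(s(d_n-B_n))\big)\Big]+e_n,\tag{14}$$
where $|e_n|\le\mathbb E\big[|e^{\mathrm isS_n'}-1|\,|e^{\mathrm isB_nZ_n}-1|\big]$.

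*The remainder.* The variable $d_{k-1}$ is independent of the pair $(\Delta_{k,n},B_nZ_n)$. For $0<q<1$, use $|e^{\mathrm ix}-1|\le2|x|^q$, (6), Hölder's inequality and Lemma 4 to obtain
$$|e_n|\lesssim s^q\sum_{k\le n}\|\Delta_{k,n}\|_p^q\,\|e^{\mathrm isB_nZ_n}-1\|_{p/(p-q)}\lesssim s^{q+q(1-q/p)} .$$
For $q$ close to $1$ this is $o(s)$, uniformly in $n$.

*The main term.* Lemma 5 gives $|\chi(x)-1|\lesssim|x|$ for all $x$, so $\mathbb E|e^{\mathrm ixZ_0}-1|^2\lesssim|x|$. By the Cauchy–Schwarz inequality,
$$|\chi(x+x')-\chi(x)|=\big|\chi(x')-1+\mathbb E[(e^{\mathrm ixZ_0}-1)(e^{\mathrm ix'Z_0}-1)]\big|\lesssim|x'|+|xx'|^{1/2}.$$
The difference of values of $\chi$ in (14), divided by $s$, is therefore $\lesssim|B_n|+|A_nB_nd_{n-1}|^{1/2}$. This is bounded in $L^p$. Since $(d_n,B_n)$ is tight, Lemma 5 shows that (14) equals
$$s\,\mathbb E[e^{\mathrm isS_n}H_n]+o(s),\qquad H_n=\zeta(d_n)-\zeta(d_n-B_n),$$
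uniformly in $n$.

*Decoupling.* The variable $H_n$ is Lipschitz in $d_n$, and $|H_n|\lesssim|B_n|$. Since $d_n\to d$ in law, (7) gives $\mathbb EH_n\to\beta$.

Define $H_{n,j}$ by subtracting $A_n\cdots A_{n-j+1}d_{n-j}$ from $d_n$ in the definition of $H_n$. It is independent of $\mathcal F_{n-j}$ and has the law of $H_j$. The subtracted term has $q$-th moment $O((\mathbb EA^q)^j)$. Hence $\sup_{n\ge j}\mathbb E|H_n-H_{n,j}|\to0$ as $j\to\infty$.

For fixed $j$, both $S_n-S_{n-j}$ and $Y_{n-1}-S_{n-j}$ are tight in $n$. This is because $Y_n-S_n$ has bounded $q$-th moments and $Y$ has stationary increments. Thus, as $s\downarrow0$,
$$\mathbb E[e^{\mathrm isS_n}H_{n,j}]=\mathbb Ee^{\mathrm isS_{n-j}}\,\mathbb EH_j+o(1)=\mathbb Ee^{\mathrm isY_{n-1}}\,\mathbb EH_j+o(1),$$
uniformly in $n\ge j$. Letting $j\to\infty$ gives
$$\mathbb Ee^{\mathrm isY_n}=(1+s\beta)\,\mathbb Ee^{\mathrm isY_{n-1}}+s\,\varepsilon_{n,s},$$
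where $\varepsilon_{n,s}$ is bounded and tends to zero as $n\to\infty$ and $s\downarrow0$. Put $s=t/N$ and iterate $N$ times. $\square$

**Proof of the Theorem:** Let bars denote the decoder quantities for the bi-infinite sequence of blocks. If $n$ is the last spike in $[0,L]$, Lemma 3 shows that $\alpha_i,g_i,v_i$ differ from $\bar\alpha_i,\bar g_i,\bar v_i$ by $O(\rho^i+\rho^{n-i})$. Hence
$$\mathcal E_L=\int_0^LX^2-\sum_{i\le n}\bar\alpha_iy(t_i)+O(1),$$
and the ergodic theorem proves the first claim.

Let $N=\lfloor L/\mathbb Et_\sigma\rfloor$. By Chebyshev's inequality, with probability tending to one, spike $n$ lies within $N^{2/3}$ blocks of block $N$. The sum of $1+|D_i|$ over block $k$ is $\lesssim\Theta_k(1+|d_{k-1}|)$, which has a bounded moment of order $3/4$. So the blocks within $2N^{2/3}$ of $0$ or $N$ contribute $o(N)$ in probability. On the blocks in between, adding bars changes each coefficient by $O(\rho^{N^{2/3}})$. Therefore
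$$G_L=\sum_{0\le i<\sigma_N}(\bar g_iD_i+\bar v_i)+o_{\mathbb P}(N).$$

For $\sigma_{k-1}\le i<\sigma_k$, write $D_i=d_{k-1}\Pi_i/\Pi_{\sigma_{k-1}}+\tilde D_i$, where $\tilde D_i$ is generated within block $k$. Define $\bar Z_k$ like $Z_k$, but with $\bar g_i$. The coefficient of $d_{k-1}$ in the sum above is $\bar Z_{k-1}-A_k\bar Z_k$. Summing by parts with (3) gives
$$G_L=Y_N-d_N\bar Z_N+\sum_{k=1}^NV_k+o_{\mathbb P}(N),$$
where
$$V_k=B_k(\bar Z_k-Z_k)+\sum_{\sigma_{k-1}\le i<\sigma_k}(\bar g_i\tilde D_i+\bar v_i).$$

By Lemma 3, $|\bar Z_k-Z_k|\lesssim W(\xi_{k+1},\xi_{k+2},\dots)$. This bound is independent of $B_k$ and is integrable by Lemma 1. The sum in $V_k$ is $O(\Theta_k)$. So $(V_k)$ is stationary, ergodic and integrable. The term $d_N\bar Z_N$ is tight by (6). Lemma 7 now proves the limit law, with
$$\mu=\frac{\mu_0\,\mathbb EB+\mathbb EV_1}{\mathbb Et_\sigma},\qquad \gamma=\frac{\gamma_0\,m\,(\kappa_++\kappa_-)}{\mathbb Et_\sigma}.$$
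Condition (N2) gives $\kappa_++\kappa_->0$, and (N3) gives $\gamma_0>0$ by Lemma 6. $\square$

**Import:** When $\gamma>0$, the probability that the gradient is positive tends to $\frac12+\frac1\pi\arctan(\mu/\gamma)$. Even the direction of the update remains random on arbitrarily long signals. Averaging over a fixed number of independent signals leaves the limit law unchanged.

## 6 Examples

Both families below are assumed to satisfy (A1).

**Short pulses.** Suppose that $\ell\le h$ almost surely and that $w\ne0$ with positive probability. Then $P$ is $\|K\|_2^2$ times the identity, so (A2) and (A3) hold. A burst contains at most one spike, and every position $s\in[0,\ell)$ is attained, namely at the phase $u=\psi(s)$. Direct calculation gives
$$A_w(u)=\frac a{a+y'(s)},\qquad J_w(u)=-\frac{2a\,y(s)}{\|K\|_2^2}\,(1-A_w(u)).$$
If $w\ne0$, then $K*w$ is nonzero and compactly supported, so $y'\ne0$ on some interval. There $A_w\neq1$, and $J_w/(1-A_w)$ is strictly monotone in $s$. Hence (N1) and (N3) hold. The Cauchy law is therefore nondegenerate for *every* such kernel and pulse distribution, provided $x_0\int\partial_\theta K\ne0$. For a B-spline coefficient, this just means $x_0\ne0$.

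**Faint pulses and overlapping kernels.** Let $x_0=0$, so that $C<0$ and the neuron is spontaneously active. Assume (A2). Let $\ell$ be fixed and $w=\epsilon f$, where $f$ is a fixed pulse and the bounded amplitude satisfies $\mathbb P(0<|\epsilon|<x)>0$ for every $x>0$.

Put $\Phi_1(u)=\sum_i(K*f)(u+i\tau)$. Let $\Phi_2(u)$ be the energy of the projection of $f$ onto the closed span of the functions $K(u+i\tau-\cdot)$, $i\in\mathbb Z$. As $\epsilon\to0$, the spike times tend uniformly to $u+i\tau$. For a block with one burst, (1) and Lemma 3 give
$$1-A_w=\frac\epsilon a\Phi_1'+o(\epsilon),\qquad B=-\frac\epsilon a\partial_\theta\Phi_1+o(\epsilon),\qquad J_w=-\epsilon^2\Phi_2'+o(\epsilon^2).$$

Suppose that $\Phi_1$ and $\Phi_2$ are nonconstant and that $\int f\int\partial_\theta K\ne0$. Then (N1) is immediate. Condition (N2) holds because $\Phi_1'$ has mean zero over a period while $\partial_\theta\Phi_1$ does not. Finally, $J_w=c(1-A_w)$ would force $c=0$ at first order and then $\Phi_2'=0$ at second order. So (N3) holds as well.

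## 7 Conclusion

For a tonically firing neuron driven by independent bursts, and under the stated conditions, the domino effect vanishes almost surely but is conserved in the mean. This balance gives the spike time derivatives tail index one and gives the gradient per unit time a Cauchy limit. Neither grazing nor chaos is needed.

The results are asymptotic. For fixed $L$ the gradient is bounded, and we have not estimated how long a signal must be before the Cauchy law is visible. The Domino Theorem applies separately to each neuron of an ensemble that meets its assumptions, but the Cauchy Gradient Theorem is proved for one neuron only. Ensembles coupled through the decoder, and neurons that fall silent or graze their threshold, remain to be treated.
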